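# ON MULTICOMMODITY FLOW PROBLEMS WITH A BOUNDED ADDITIVE INTEGRALITY GAP

Claude

*Autonomous unpublished manuscript*

We consider the maximum multicommodity flow problem in undirected networks with integer capacities and even inner degrees. Among the flow schemes without isolated vertices, we determine those for which the integer and fractional optima always differ by a bounded amount. For these schemes the difference is at most half the number of terminals, and for each fixed one of them a maximum integer multiflow can be found in polynomial time. For the remaining schemes the loss can be a fixed fraction of an arbitrarily large optimum.

**1.** Let $G=(V,E)$ be a finite undirected graph with capacities $c\colon E\to\mathbf Z_+$. Let $H=(T,U)$, $T\subseteq V$, be a graph without isolated vertices, called the *flow scheme*. Its vertices are *terminals*, and the other vertices of $G$ are *inner*. Write $c(x)$ for the total capacity of the edges at $x$. The network is *intrinsically even* if $c(x)$ is even for every inner $x$.

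A *multiflow* $f$ assigns nonnegative numbers to the chains (simple paths) whose ends are adjacent in $H$, so that no edge is loaded beyond its capacity. Its value $|f|$ is the sum of these numbers. Let $v$ be the largest value of a multiflow, and $\nu$ the largest value of an integer multiflow. We study
$$\operatorname{gap}(H)=\sup\,(v-\nu),$$
where the supremum is over all intrinsically even networks with scheme $H$.

An *anticlique* is a maximal independent set of $H$. The family $\mathcal A(H)$ of anticliques is *bipartite* if it splits into two subfamilies of pairwise disjoint sets. Karzanov [1], strengthening [2], proved that in this case $\operatorname{gap}(H)=0$ (see also [3], [4]). Later work has centred on a weaker condition from [5]:

(P) $A\cap B=B\cap C=A\cap C$ for any three distinct pairwise intersecting anticliques $A,B,C$.

This condition is necessary [5] and sufficient [6] for the existence of optimal multiflows with bounded denominators. For intrinsically even networks Hirai [6] obtains the denominator 12. On the denominator 2, see the preprint [7] and the recent result of Li and Liu reported in [8]. These results give no constant bound on $v-\nu$.

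If (P) fails, computing $\nu$ in intrinsically even networks is NP-hard (Ilani and Barsky; see [7], [9]). Under (P), the problem was solved by Ilani, Korach and Lomonosov [10] when each terminal lies in at most two anticliques. Lomonosov [9] gave a nonconstructive max-min theorem when the complement $\overline H$ is $K_{2,r}$. Vanetik [11] treated a class of networks in which an auxiliary "weak" problem is assumed to have an integer optimum.

The boundedness of the gap turns out to depend on one more condition. It is the orientability condition of [12], applied here to the induced 4-cycles of $\overline H$:

(O) the edges of $\overline H$ can be oriented so that, in every induced 4-cycle $aba'b'$, we have $a\to b$ if and only if $b'\to a'$.

THEOREM 1. *Let $H$ have no isolated vertices.*

(i) *If $H$ satisfies* (P) *and* (O), *then $\operatorname{gap}(H)\le\frac12|T|$. The coefficient $\frac12$ cannot be decreased on this class.*

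(ii) *Otherwise there are $\eta>0$ and intrinsically even networks with arbitrarily large $v$ in which $\nu\le(1-\eta)v$.*

(iii) *$\operatorname{gap}(H)=0$ if and only if $\mathcal A(H)$ is bipartite.*

The "if" part of (iii) is the theorem of [1]. Its easy converse is included to complete the classification.

For example, let $T$ be a set of words of length $r$, two words being adjacent when they differ in at least two positions. For $r=2$ the family $\mathcal A(H)$ is bipartite. Conditions (P) and (O) hold for every $r$: orient each edge of $\overline H$ from the smaller letter to the larger. They also hold when $\overline H$ is $K_{2,r}$ or has girth at least 5. The scheme $K_3+K_3$ satisfies (P) but not (O).

The estimate in (i) follows from a sharper statement. Let $m_f(s)$ be the total flow on the chains of $f$ ending at $s$. Let $\Delta_f(s)\in[0,1]$ be the distance from $m_f(s)$ to the nearest integer with the parity of $c(s)$.

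THEOREM 2. *Let $H$ satisfy* (P) *and* (O), *and let the network be intrinsically even. Then every multiflow $f$ satisfies*
$$\nu\ge |f|-\tfrac12\sum_{s\in T}\Delta_f(s).$$
*In particular, $\nu=v$ if some optimal $f$ has $\Delta_f\equiv0$. For fixed $H$, a maximum integer multiflow can be found in time polynomial in the binary size of the network.*

For bipartite $\mathcal A(H)$, the case $\Delta_f\equiv 0$ corresponds to the node demand problem of [4]. We do not determine the complexity of computing $\nu$ when (P) holds and (O) fails.

The switching of trails used below goes back to [2]. The weighted problem of §3 is a variant of the weak problem of [7], [9], [10], and graphs like our $\Gamma$ serve as ranges of dual solutions in [6], [12]. The additional ingredient is the sign argument in assertions 5)–7).

**2. The main lemma.** A *geometry* consists of finitely many points and lines. Each line contains at least one point, and the following hold.

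(G1) Distinct lines have at most one common point.

(G2) Through a point outside a line $s$ there passes at most one line meeting $s$.

A *transversal* of two disjoint lines is a line meeting both. By (G2), distinct transversals of the same pair are disjoint. We also require signs $\varepsilon(a,b)=-\varepsilon(b,a)=\pm1$, defined for distinct meeting lines, such that:

(G3) $\varepsilon(a,b)=\varepsilon(b',a')$ whenever $b,b'$ are distinct transversals of disjoint lines $a,a'$.

Applying (G3) to all ordered pairs of transversals gives the following.

1\) If $a,a'$ have at least three transversals, then all the signs $\varepsilon(a,b)$ and $\varepsilon(b,a')$, with $b$ a transversal, are equal.

Suppose that noncollinear points $x,y$ lie on meeting lines $s\ni x$ and $t\ni y$. Put $\sigma(x,y)=\varepsilon(s,t)$. This does not depend on the lines chosen. Indeed, for another such pair $s',t'$, (G2) gives $s\ne s'$, $t\neq t'$ and $s\cap t'=\emptyset$. Then $t,s'$ are distinct transversals of $s,t'$, and (G3) applies. Clearly $\sigma(y,x)=-\sigma(x,y)$. By (G1) and (G2):

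2\) If distinct lines $s,t$ meet, then any $x\in s-t$ and $y\in t-s$ are noncollinear, and $\sigma(x,y)=\varepsilon(s,t)$.

A point is *admissible* for disjoint lines $s,t$ if it lies on $s$, on $t$, or on a transversal. For admissible $x\notin s$ we define a projection $\pi_tx$. If $x\in t$, then $\pi_tx=x$. Otherwise $\pi_tx$ is the point where the unique transversal through $x$ meets $t$. The projection $\pi_s$ is defined symmetrically.

3\) Let $x\notin s$ and $y$ be admissible, with $y$ not collinear with $x'=\pi_tx$. Then $\hat y=\pi_sy$ is defined and is not collinear with $x$. Moreover, $\sigma(x,\hat y)=\sigma(x',y)$ if the latter is defined.

Indeed, $y\notin t$, so $\hat y$ is defined. If $\hat y\ne y$, the transversal through $y$ and $\hat y$ misses $x'$. Applying 2) to this transversal and $t$ lets us replace $y$ by $\hat y$. If $x\neq x'$, the transversal through $x$ and $x'$ then misses $\hat y$. Applying 2) to it and $s$ lets us replace $x'$ by $x$.

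Order the points and lines by incidence and add a least element $O$. Let $\Gamma$ denote this poset and also its covering graph. The rank $|\alpha|$ is 0 for $O$, 1 for a point, and 2 for a line. The distance in $\Gamma$ is
$$d(\alpha,\beta)=|\alpha|+|\beta|-2|\alpha\wedge\beta|.$$

In the rest of this section, $G$ has degrees 1, 2 and 4 only, its leaves are labelled by lines, and its other vertices are inner. A *decomposition* is a partition of the edges into trails joining leaves. A trail may repeat vertices, and positions on it refer to occurrences of vertices.

A trail is *strong* if its two labels are disjoint, and *weak* if they are distinct and meet. A decomposition is *strong* if all its trails are strong. It is *almost strong* if one trail is weak and the rest are strong.

A *potential* is a map $\rho\colon V\to\Gamma$ extending the labels. It gives the edge $ww'$ the length $d(\rho(w),\rho(w'))$. A trail is *taut* if its length equals the distance between its labels. Call $\rho$ *exact* if the total length of the edges is $2k-2$, where $k$ is the number of leaves. For any almost strong decomposition, this means precisely that all its trails are taut.

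4\) Let a taut trail run from label $s$ to label $t$. Let $w'$ coincide with or follow $w$ on it, and let $x\le\rho(w)$ be a point.

(i) If the trail is strong, then $x$ is admissible, and $x\notin s$ implies $\pi_tx\le\rho(w')$.

(ii) If it is weak, then $s\wedge t\le\rho(w)$ and $x\in s\cup t$, and $x\in t$ implies $x\le\rho(w')$.

For (i), put $\alpha=\rho(w)$ and $\beta=\rho(w')$. Tautness gives $|\alpha|=|\alpha\wedge s|+|\alpha\wedge t|$. Hence $\alpha\le s$, or $\alpha\le t$, or $\alpha$ is a transversal. So $x$ is admissible, and $\pi_tx\le\alpha\wedge t$ if $x\notin s$. The equality $d(\alpha,t)=d(\alpha,\beta)+d(\beta,t)$ gives
$$|\alpha\wedge t|=|\alpha\wedge\beta|+|\beta\wedge t|-|\beta|\le|\alpha\wedge\beta\wedge t|,$$
so $\alpha\wedge t\le\beta$. In case (ii), $\rho$ can take only the values $s$, $s\wedge t$, $t$, in this order, and the assertion follows.

LEMMA. *If $G$ has an almost strong decomposition but no strong one, then it has an exact potential.*

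*Proof.* We use induction on the number of vertices of degree 4. Let the weak trail have labels $a,a'$ meeting at $p$. Direct each strong trail that has a label through $p$ toward that label. Call a vertex *bad* if it lies on a trail with no label through $p$. Let $Z$ be the set of inner vertices reachable from the weak trail by directed paths, including paths of length zero. If $Z$ contains no bad vertex, put $\rho=p$ on $Z$ and $\rho=O$ on the other inner vertices. This potential is exact.

Otherwise, among the almost strong decompositions whose weak trail has both labels through $p$, choose one with the shortest directed path from the weak trail to a bad vertex. We claim that this path has length zero.

Suppose that it leaves the weak trail at $z$, along a trail with labels $s\ni p$ and $t$. Name $a,a'$ so that $a\ne s$ and $a'\cap t=\emptyset$. This is possible: take $a'=s$ if $s\in\{a,a'\}$, and use (G2) otherwise. Switch the two trails at $z$ to get a weak trail with labels $a,s$ and a strong one with labels $a',t$. The bad vertices are unchanged. The part of the path after its last vertex on the new weak trail is still directed and is shorter, a contradiction.

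Thus the weak trail meets, at a vertex $z$, a trail whose labels $s,t$ miss $p$. Each of $s,t$ meets at most one of $a,a'$, and neither switch at $z$ yields two strong trails. Hence one of $a,a'$, say $a$, meets both $s$ and $t$.

Let $S_0,\dots,S_3$ be the four subtrails from $z$ to the leaves, with labels $t_0=a,t_1,t_2,t_3$. The lines $t_1,t_2,t_3$ are pairwise disjoint and meet $a$ at distinct points $p_1,p_2,p_3$. Put $e_i=\varepsilon(a,t_i)$.

For $i\in\{1,2,3\}$, join $S_0$ to $S_i$ and join the other two subtrails. Thus $S_n$ is joined to $S_{n\oplus i}$, where $\oplus$ is binary addition without carry. Split $z$ accordingly into two vertices of degree 2. The resulting graph has an almost strong decomposition and no strong one. By induction it has an exact potential $\rho_i$. We use $\rho_1,\rho_2,\rho_3$ to construct an exact potential on $G$.

An *$i$-track* is a sequence of pairs $(w,x)$, where $w\ne z$ is an inner vertex and $x$ is a point. It starts with $(w,p_i)$ for some $w\in S_0\cup S_i$. Each step $(w,x)\to(w',x')$ has one of the following types.

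a) A trail avoiding $z$ runs from label $s$ to label $t$, and $w'$ coincides with or follows $w$ on it. The point $x\notin s$ is admissible, and $x'=\pi_tx$.

b) The vertices $w,w'$ lie on $S_n$, with $w'$ farther from $z$, and $x'=x\in t_n$.

c) The vertices $w,w'$ lie on $S_n$, $n\ne0$, with $w'$ nearer to $z$, and $x\in a-\{p_n\}$. Here $x'=x$ if $n=i$, and $x'=p_{n\oplus i}$ otherwise.

By 4), every pair of an $i$-track satisfies $x\le\rho_i(w)$. Call $(w,x)$ *stray on $S_k$* if $w\in S_k$ and $x\notin a\cup t_k$. Call it *stray* if this holds for some $k$.

5\) Let $(w,x)\to(w',x')$ be a step of any track. Suppose that a $j$-track ends with a nonstray pair $(w',y)$, where $y$ is not collinear with $x'$. Then one step prolongs it to a pair $(w,\hat y)$ with $\hat y$ not collinear with $x$. Moreover, $\sigma(x,\hat y)=\sigma(x',y)$ if the latter is defined.

For type a), the point $y$ is admissible by 4). Take $\hat y=\pi_sy$ and apply 3).

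For type b), we have $y\notin t_n$. Hence $y\in a-t_n$, $n\ne0$ and $x\notin a$. A step of type c) gives $\hat y\in a-t_n$, and by 2) both signs equal $\varepsilon(t_n,a)$.

For type c), we have $y\notin a$, so $y\in t_n-a$. A step of type b) gives $\hat y=y$, and both signs equal $\varepsilon(a,t_n)$.

We call this operation *reversing* the step.

6\) Let an $i$-track end with a pair $(w,x)$ that is stray on $S_k$. Then $k\ne i$. Take $j=k$ if $k\ne0$, and any $j\in\{1,2,3\}-\{i\}$ if $k=0$. Then $p_j$ and $x$ are noncollinear, and $\sigma(p_j,x)=e_{k\oplus i}$.

If $k\in\{0,i\}$, then $x\in a\cup t_i$ by 4)(ii). So $k=0$ and $x\in t_i-a$, and 2) applies. Otherwise put $m=k\oplus i$. By 4)(i), $x$ is admissible for $t_k,t_m$. If $x\in t_m$, apply 2) again. If not, $x$ lies on a transversal $\ell\ne a$. This transversal is disjoint from $a$, so 2) and (G3) give $\sigma(p_k,x)=\varepsilon(t_k,\ell)=\varepsilon(a,t_m)$.

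7\) No track contains a stray pair.

Suppose otherwise, and take a shortest track ending in a stray pair, over all three indices. Let it be an $i$-track from $(w_1,p_i)$, where $w_1\in S_h$ and $h\in\{0,i\}$, to a pair $(w_N,x_N)$ that is stray on $S_k$. Choose $j$ as in 6), so that $j\ne i$.

Start a $j$-track at $(w_N,p_j)$ and reverse the steps one after another. By minimality, no stray pair arises before the last one, so 5) applies throughout. We arrive at $(w_1,y)$ with $y$ not collinear with $p_i$. Hence $y\notin a\cup t_i$, and this pair is stray on $S_h$. In particular, the reversed track is also a shortest one. By 5), $\sigma(p_i,y)=\sigma(x_N,p_j)$. Applying 6) to both tracks, we get
$$(*)\qquad e_{h\oplus j}=-e_{k\oplus i}.$$

If $h=i$ and $k\neq0$, then $j=k$, and $(*)$ is absurd.

If $h=k=0$, then $e_j=-e_i$ for both indices $j\ne i$. The same conclusion for the reversed track shows that these two signs $e_j$ are opposite, which is impossible.

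If $h=0$ and $k\ne0$, pass to the reversed track. It therefore remains to treat $h=i$, $k=0$.

Let $\{i,j,m\}=\{1,2,3\}$. Then $(*)$ gives $e_m=-e_i$. Reverse the track in two ways, starting from $p_j$ and from $p_m$. Let $y,y'$ be the points of the two reversals at the same stage. By 5) and 6), they have the same sign relative to the corresponding point of the original track. We claim that at every stage either $y=y'$ or both points lie on $a$.

This holds initially. In the reversed tracks, steps of type b) leave the points unchanged, steps of type c) give points of $a$, and steps of type a) preserve equality. It remains to consider the reversal of a step of type a), with $x'\in t$, when $y\ne y'$ lie on $a$. Neither point lies on $t$.

- If both lie on $s$, they are unchanged.
- If only $y$ lies on $s$, then by (G2) the transversal through $y'$ is $a$. Hence $\pi_sy'=y$. The case of $y'$ is symmetric.
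- If neither lies on $s$, let $\ell,\ell'$ be their transversals. If these were distinct, they would be disjoint lines with three transversals $a,s,t$. Then 1) would give $\sigma(x',y)=\varepsilon(t,\ell)=-\varepsilon(t,\ell')=-\sigma(x',y')$, a contradiction. Hence $\ell=\ell'$ and $\pi_sy=\pi_sy'$.

This proves the claim. At the last stage $y\notin a$, so $y=y'$. Since $w_1\in S_i$, the point $y\notin t_i$ is admissible both for $t_i,t_m$ and for $t_i,t_j$. It misses at least one of $t_j,t_m$, so some line $\ell$ through $y$ meets $t_i$. This line is unique by (G2), and therefore meets both $t_j$ and $t_m$. Thus $a$ and $\ell\ne a$ are disjoint lines with transversals $t_1,t_2,t_3$. By 1), $e_m=e_i$. This contradiction proves 7).

Let $R(w)$ be the set of points $x$ such that $(w,x)$ occurs in some track. Any two points $x,y\in R(w)$ are collinear. Otherwise, by 5) and 7), we could prolong the track ending at $(w,y)$ by reversing the whole $i$-track ending at $(w,x)$. This would lead to a vertex of $S_0\cup S_i$ with a point not collinear with $p_i$, that is, to a stray pair.

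By (G1) and (G2), pairwise collinear points lie on one line. So $R(w)$ has a join in $\Gamma$, and we take it as $\rho(w)$. The empty join is $O$. Put $\rho(z)=a$. We check that $\rho$ is exact.

On $S_0$, every $R(w)$ contains $p_1,p_2,p_3$. So $\rho=a$ there, and $S_0$ has length 0. On $S_n$, $n\ne0$, we have $p_n\in R(w)\subseteq a\cup t_n$, so $\rho(w)\in\{a,p_n,t_n\}$. The value $a$ propagates toward $z$ by c), and the value $t_n$ propagates away from $z$ by b). Hence $S_n$ has length 2, and both trails through $z$ are taut.

Consider any other trail, running from $s$ to $t$. Let $\alpha(w)$ and $\beta(w)$ be the joins of $R(w)\cap s$ and $R(w)\cap t$. At the two ends put $(\alpha,\beta)=(s,O)$ and $(O,t)$. A point of $R(w)$ outside $s\cup t$ lies on the line through its two projections, and these belong to $R(w)$ by a). Hence $\rho=\alpha\vee\beta$ and $|\rho|=|\alpha|+|\beta|$.

By a), $\alpha$ is nonincreasing and $\beta$ is nondecreasing along the trail. For consecutive $w,w'$, the element $\alpha(w')\vee\beta(w)$ lies below both $\rho(w)$ and $\rho(w')$. Therefore
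$$d(\rho(w),\rho(w'))\le|\alpha(w)|-|\alpha(w')|+|\beta(w')|-|\beta(w)|.$$
The right sides sum to 4, so the trail is taut. The lemma is proved.

**3. Proof of the estimate.** Label the terminals of a network by arbitrary elements of $\Gamma$. Allow chains between any two terminals, and give a chain with end labels $\alpha,\beta$ the weight $d(\alpha,\beta)$ per unit of flow. Let $W$ be the maximum total weight of a packing of chains.

COROLLARY. *For a geometry satisfying* (G1)–(G3) *and an intrinsically even network, $W$ is attained by an integer packing.*

*Proof.* By the triangle inequality, chains need not pass through terminals. So we may replace the edges by parallel unit edges and split the terminals into leaves. We discard components without leaves.

An inner vertex of degree $2k\ge6$ can be replaced by $2k$ trees with inner degrees 4. Each tree has one old edge and $2k-1$ new pendant edges. The new pendant edges are identified in pairs so that any two trees are joined by one edge. Every fractional packing can be routed through these trees, and integer packings contract back. Hence we may assume that all inner degrees are 2 or 4. By adding new points, we may also assume that every line has at least two points.

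Let $B$ be the sum of the ranks of the leaf labels. We first show that $B-W$ is an even integer. We use the following theorem of Karzanov [12]. Suppose that a connected bipartite graph has no isometric cycle of length at least 6, and can be oriented so that opposite edges of every 4-cycle are parallel. Consider the semimetrics extending its metric to a finite superset of its vertices. Then any nonnegative linear function of these attains its minimum at one induced by a retraction onto the vertex set.

The graph $\Gamma$ satisfies these hypotheses. Each of its 4-cycles consists of $O$, a line and two of its points, so we can orient by rank. A longer cycle through $O$ contains a point at distance 3 from $O$ along the cycle. A cycle avoiding $O$ has length at least 8, and so contains two points at distance 4 along the cycle. Neither kind is isometric.

Take optimal edge lengths in the linear program dual to the packing problem. Identify each leaf with its label in $\Gamma$, whose edges have unit length. The resulting shortest-path semimetric extends $d$. The quoted theorem now gives a potential of total length at most $W$, and weak duality gives equality. Since $d(\alpha,\beta)\equiv|\alpha|+|\beta|\pmod 2$ and the inner degrees are even, $W\equiv B\pmod2$.

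We proceed by induction on $B$, the case $B=0$ being trivial. For a packing $f$, let $f(u)$ be its load at the leaf $u$, whose label is $\lambda_u$. Let $\alpha_L,\beta_L$ be the end labels of a chain $L$. Then $B$ minus the weight of $f$ equals
$$(**)\qquad 2\sum_L f(L)\,|\alpha_L\wedge\beta_L|+\sum_u(1-f(u))\,|\lambda_u|.$$
Lowering one label by one step in $\Gamma$ increases no term of $(**)$.

Suppose that $W<B$, and take $f$ optimal. Some term of $(**)$ is positive, and a suitable lowering decreases it, because each line has two points. By parity, $B-W$ drops by at least 2. So the new optimum is at least $W+1$. By induction it is attained by an integer packing, and restoring the label loses at most 1.

Suppose that $W=B>0$. Lower any label of positive rank by one step. By induction there is an integer packing for which $(**)$ vanishes, so its unused leaves have label $O$. Extend it to a decomposition of all the edges into trails between leaves, absorbing closed trails. Now restore the label. If the two labels of every trail still have meet $O$, we are done. Otherwise exactly one trail has a meet of rank 1, and all the others have meet $O$.

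In the latter case, replace each point label by a new line containing only that point. Replace each label $O$ by a new line on a single new point. This attaches pendant paths to $\Gamma$, preserves the meets of the labels, and preserves (G1)–(G3) with arbitrary new signs. The decomposition becomes almost strong.

If an exact potential existed, contracting the pendant paths would keep all trails taut. This would give a potential of length $B-2<W$ for the original labels, which is impossible. By the lemma there is a strong decomposition, and its weight under the original labels is $B$. The corollary is proved.

Now let $H$ satisfy (P) and (O). Take the anticliques as points, and the distinct sets $\ell(s)=\{A\in\mathcal A(H):s\in A\}$ as lines. Then $st\in U$ if and only if $\ell(s)\cap\ell(t)=\emptyset$. By (P), if three distinct points are pairwise collinear, every line through two of them contains the third. This implies (G1) and (G2). Choosing one terminal for each line and using (O) gives (G3).

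Let $m,n\colon T\to\mathbf Z_+$ satisfy $m(s)+n(s)\equiv c(s)\pmod2$ for all $s$. Join each $s\in T$ to new vertices $s'$ and $s''$ by edges of capacities $m(s)$ and $n(s)$. Label these vertices $\ell(s)$ and $O$, respectively, and regard only the new vertices as terminals. The resulting network $N(m,n)$ is intrinsically even. Let $W(m,n)$ be its optimum.

8\) $\nu=\max_{m,n}\frac12\bigl(W(m,n)-m(T)-n(T)\bigr)$, where $m(T)=\sum_s m(s)$ and $n(T)=\sum_s n(s)$.

To see this, take an integer optimal packing in $N(m,n)$. It has at most $\frac12(m(T)+n(T))$ chains. Let $g$ of them have weight 4. These form a multiflow for $H$, and the others have weight at most 2. Hence $W(m,n)\le2g+m(T)+n(T)$, where $g\le\nu$.

Conversely, take a maximum integer multiflow $f$ and start with $m=m_f$, $n=0$. The residual capacity has odd degree exactly at the terminals with $m(s)\not\equiv c(s)\pmod 2$. These terminals can be paired by $k$ chains packed in the residual capacity. For each such chain, increase $m$ by 1 at one end and $n$ by 1 at the other. Then the parity condition holds, $W(m,n)\ge4\nu+2k$, and $m(T)+n(T)=2\nu+2k$. This proves 8).

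Let $f$ now be any multiflow. Choose $\delta_s\in[0,2)$ so that $m_f(s)+\delta_s$ is an integer with the parity of $c(s)$.

- If $\delta_s\le1$, put $m(s)=m_f(s)+\delta_s$ and $n(s)=0$.
- If $\delta_s>1$, put $m(s)=m_f(s)+\delta_s-1$ and $n(s)=1$, and send $\delta_s-1$ units along $s'ss''$.

Together with $f$, prolonged to the vertices $s'$, this is a packing of weight $4|f|+2\sum_s\max(\delta_s-1,0)$. Also $m(T)+n(T)=2|f|+\sum_s\delta_s$. By 8),
$$\nu\ge|f|-\tfrac12\sum_s\min(\delta_s,2-\delta_s)=|f|-\tfrac12\sum_s\Delta_f(s).$$
This proves the inequality in Theorem 2 and the estimate in Theorem 1(i).

**4. The algorithm.** Write the weighted problem in edge-flow variables. Then 8) becomes a mixed integer linear program of polynomial size. Its $3|T|$ integer variables are $m(s)$, $n(s)$ and $\frac12(m(s)+n(s)-c(s))$. Lenstra [13] showed that such programs are solvable in polynomial time when the number of integer variables is fixed. For fixed $H$ this gives $\nu$ and an optimal pair $m,n$.

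To construct the chains in $N(m,n)$ we use the fork procedure of [1]. *Splitting* a fork $xyz$ by one unit replaces a unit of capacity on each of $xy,yz$ by a unit on $xz$. For $x=z$ it removes two units from $xy$. Splitting preserves parity and never increases $W$.

Take an inner vertex $y$ and examine its forks in turn. For each fork, find by linear programming the largest amount that can be split without changing $W$, and split its integer part.

After this, no capacity remains at $y$. Otherwise an integer optimal packing, which exists by the corollary, would either pass through $y$ or leave two units at $y$ unused. So some fork could be split by one more unit. Splittings at $y$ commute and never increase $W$, so this unit would already have been available when that fork was examined, a contradiction.

Delete $y$ and continue. When only terminals remain, the one-edge chains form an optimal packing, by the triangle inequality. Undo the splittings, shortening walks to chains. Each undoing adds at most one distinct chain, so this takes polynomial time. By the proof of 8), the chains of weight 4 give a maximum integer multiflow. Theorem 2 is proved.

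**5. Construction of networks with a positive gap.** Call an intrinsically even network *critical* if no edge joins two terminals and, for some integer $M$,
$$\sum_{s\in T}c(s)=2M,\qquad v=M,\qquad\nu<M.$$

Take $k$ copies of a critical network that share only the terminals. The fractional optimum is $kM$. In an integer multiflow, let $N_1$ chains have no intermediate terminal, and let $N_2$ be the number of other chains. A chain of the first kind stays in one copy, so $N_1\le k(M-1)$. Counting capacity at the terminals gives $2N_1+4N_2\le2kM$. Hence $N_1+N_2\le kM-k/2$. Thus one critical network suffices for Theorem 1(ii). In the examples below, terminals not mentioned are isolated in $G$.

*Suppose that* (O) *fails.* Link the ordered pairs $(s,t)$ and $(s',t')$ when $stt's'$ is an induced 4-cycle of $\overline H$. Some connected class of pairs contains a pair together with its reverse. Otherwise, choosing one class from each two mutually reverse classes would give the required orientation. So there is a linked sequence
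$$(s_0,t_0),\ (s_1,t_1),\ \dots,\ (s_M,t_M)=(t_0,s_0).$$
We may assume that $M\ge3$, by concatenating three copies of it, with the pairs reversed in the middle copy.

Form a cycle of inner vertices $x_0,\dots,x_{M-1},x_M=x_0$, and join $x_i$ to $s_i$ and $t_i$ for $0\le i<M$. All capacities are 1. Sending $\frac12$ along each of the chains $s_ix_ix_{i+1}t_{i+1}$ and $t_ix_ix_{i+1}s_{i+1}$ shows that $v=M$.

In an integer multiflow of value $M$, each chain would use exactly two terminal edges and one cycle edge, and all cycle edges would be used. By symmetry, suppose that the chain through $x_0x_1$ starts at $s_0$. Then it ends at $t_1$, so the next chain starts at $s_1$, and so on. The last chain ends at $t_M=s_0$, and the edge $x_0s_0$ is used twice. Hence the network is critical. (For $K_3+K_3$, an example without an integer optimum appears in [7].)

*Suppose that* (P) *fails.* Take pairwise intersecting anticliques $A,B,C$ with $A\ne B$, and $t\in(A\cap B)-C$. We find $s\in C$ such that $s,t$ lie together in two anticliques. If $A\cap B\cap C\neq\emptyset$, take $s$ in this intersection. Otherwise take $s\in A\cap C$ and $b\in B\cap C$. An anticlique containing the independent set $\{s,t,b\}$ then differs from $A$.

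Choose adjacent vertices $u,w$, one in each of these two anticliques. Choose a neighbour $t'\in C$ of $t$, and any neighbour $s'$ of $s$. The six vertices are distinct. Among them, $s$ is adjacent only to $s'$, and $t$ only to $t'$ and possibly $s'$.

By Lomonosov [3], there is a feasible three-commodity demand problem with integer data that has no half-integer solution. Double its capacities and demands. Attach $s,s'$, then $t,t'$, then $u,w$ as pendant vertices at the ends of the three commodities, with capacities equal to the demands. The network is intrinsically even, and $v$ is the total demand.

A multiflow of this value saturates all the pendant edges. Its chains from $s$ exhaust $s'$, and then those from $t$ exhaust $t'$. It therefore solves the doubled demand problem and cannot be integer. The network is critical, and (ii) is proved.

For the converse in (iii), we may now assume that (P) holds and that $\mathcal A(H)$ is not bipartite. Suppose that a terminal $s$ lies in three anticliques. Choose in each of them a terminal whose line differs from $\ell(s)$. By (G1) and (G2), these three terminals are pairwise adjacent. The star with unit edges from $s$ to them has $v=\frac32$.

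Otherwise every line has at most two points. The intersection graph of the anticliques contains an odd cycle $A_1,\dots,A_r$, and $r\ge5$ by (G2). Choose $s_i\in A_i\cap A_{i+1}$, with indices modulo $r$. Then $s_is_{i+1}\notin U$ and $s_is_{i+2}\in U$. So the cycle $s_1\dots s_r$ with unit capacities has $v=r/2$. In both cases $v>\nu$, which proves (iii).

Finally, let $H$ consist of a complete graph on $a_1,a_2,a_3,b$ together with the edges $bz_1,\dots,bz_k$. Its anticliques are $\{b\}$ and the three sets $\{a_i,z_1,\dots,z_k\}$, and $\overline H$ has no induced 4-cycle. So (P) and (O) hold. Let $G$ consist of all the edges $a_iz_j$, with unit capacities. Then $v=3k/2$, whereas $\nu=k$, since at most one chain of an integer multiflow passes through each $z_j$. Thus $v-\nu=\frac12|T|-2$, and the coefficient in Theorem 1(i) is best possible.

## BIBLIOGRAPHY

1. A. V. Karzanov, Soviet Math. Dokl. **31** (1985), no. 1; translated from Dokl. Akad. Nauk SSSR **280** (1985), no. 4.
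2. A. V. Karzanov and M. V. Lomonosov, Mathematical Programming, Vyp. 1, Vsesoyuz. Nauchno-Issled. Inst. Sistem. Issled., Moscow, 1978, pp. 59–66. (Russian)
3. M. V. Lomonosov, Discrete Appl. Math. **11** (1985), 1–93.
4. A. Frank, A. V. Karzanov and A. Sebő, SIAM J. Discrete Math. **10** (1997), 158–170.
5. A. V. Karzanov, Linear Algebra Appl. **114/115** (1989), 293–328.
6. H. Hirai, Math. Oper. Res. **39** (2014), 60–104.
7. N. Vanetik, *On fractionality of the path packing problem*, arXiv:0809.3565.
8. S. Liu, Z. Li and B. Li, *A transcript inequality and a contraction bound for undirected multiple-unicast networks*, arXiv:2612.30597, §II.E.
9. M. Lomonosov, European J. Combin. **25** (2004), 35–53.
10. H. Ilani, E. Korach and M. Lomonosov, J. Combin. Theory Ser. B **79** (2000), 183–210.
11. N. Vanetik, *Good characterization for path packing in a subclass of Karzanov networks*, arXiv:0912.1452.
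12. A. V. Karzanov, European J. Combin. **19** (1998), 71–101.
13. H. W. Lenstra, Jr., Math. Oper. Res. **8** (1983), 538–548.
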